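\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Gau}{\mathcal{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sE}{\mathsf{E}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{One Dimension per Layer: Sharp Generalization Rates for Kolmogorov--Arnold Networks with Lipschitz Layers}
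\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The norm-based generalization bound of \citet{zhang2025} for Kolmogorov--Arnold Networks (KANs) multiplies the Lipschitz constants of the layers by a factor that depends on a basis and on all of its coefficients. We determine what the Lipschitz constants control on their own. When they are measured in the $\ell_1$ norm, KANs of depth $L\geq3$ on $[0,1]^d$, $d\geq L-1$, with arbitrary widths and arbitrary activation functions, have Rademacher complexity $n^{-1/(L-1)}$ up to a logarithm. This is the rate for Lipschitz functions of $L-1$ variables, so each layer adds exactly one dimension. When $d$ grows with $n$, the sharp exponent is $1/L$. The lower bounds come from locally decodable codes, and the first of them persists at polynomial width. Among the $\ell_p$ norms, only $\ell_1$ behaves in this way: the rate is $n^{-1/d}$ from depth three on for $1<p<\infty$, and $n^{-1/2}$ at every depth for $p=\infty$. We also obtain a stable form of the Kolmogorov--Arnold theorem with optimal depth. If $s>1$ and $d/s>2$ is not an integer, all $s$-smooth functions of $d$ variables can be approximated arbitrarily well with a bounded product of $\ell_1$ Lipschitz constants if and only if $L\geq\lceil d/s\rceil+1$.
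\end{abstract}

\section{Introduction}
By the theorem of \citet{kolmogorov1957} and \citet{arnold1957}, addition and continuous functions of one variable generate every continuous function on $[0,1]^d$, and two rounds of superposition suffice. The Kolmogorov--Arnold Networks (KANs) of \citet{liu2024} make this scheme trainable and allow any number of rounds. A KAN of depth $L$ is a composition
\begin{align}\label{eq-kan}
f=\bPsi_L\circ\cdots\circ\bPsi_1,\qquad \bPsi_l(\mathbf z)_i=\sum_{j=1}^{d_{l-1}}\psi_{l,i,j}(z_j),\quad 1\leq i\leq d_l,
\end{align}
where $d_0=d$ and each activation function $\psi_{l,i,j}:\R\to\R$ is learned.

\citet{zhang2025} gave a norm-based generalization bound for this model. For inputs in $[0,1]^d$ and layers that vanish at the origin, its leading term is, up to logarithms,
\begin{align}\label{eq-zz}
\sqrt{\frac dn}\;\Bigg(\prod_{l=1}^L\rho_l\Bigg)\Bigg(\sum_{l=1}^L(B_lc_l)^{2/3}\Bigg)^{3/2}.
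\end{align}
Here $\rho_l$ is the Euclidean Lipschitz constant of $\bPsi_l$, $B_l$ is the sum of the absolute values of all basis coefficients in layer $l$, and $c_l$ bounds the Lipschitz constants of the basis functions. The product of the $\rho_l$ is a property of the layers as maps. The last factor depends on the parametrization: $B_l$ is a sum over all edges, and $c_l$ grows when a spline grid is refined. Zhang and Zhou ask for lower bounds, for the norms that suit KANs, and whether the restriction on the basis functions can be weakened.

We take up these questions by removing the basis altogether. We constrain only the product of the Lipschitz constants of the layers, in an $\ell_p$ norm, and find the exact exponent of the generalization rate for every $p$, every depth and every input dimension. The main case is $p=1$. There the capacity is independent of widths and grids, but its exponent grows with the depth, which does not happen for ReLU networks under the same constraint.

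\subsection{Contributions}
\begin{itemize}
\item Theorem \ref{thm-upper} bounds the Rademacher complexity of KANs by the product of the $\ell_1$ Lipschitz constants of their layers. The rate is $n^{-1/(L-1)}$ up to a logarithm in fixed dimension, and $(\log(2d)/n)^{1/L}$ in general. Widths, grids, bases and coefficients do not appear, even inside logarithms.

\item Theorem \ref{thm-lower} shows that both exponents are optimal, for uniform convergence and for every learning algorithm. The first remains optimal for piecewise linear KANs of polynomial size.

\item Theorem \ref{thm-all} gives the exponent for all $\ell_p$ norms. It shows that, for $L,d\geq3$, the last factor in (\ref{eq-zz}) cannot be replaced by any power of the logarithm of the network size.

\item Theorem \ref{thm-approx} determines, up to logarithms, the Lipschitz product needed to approximate a H\"older ball at each depth $L\geq 3$. In the $\ell_1$ norm, bounded products become possible when $L-1$ exceeds the ratio $d/s$ of dimension to smoothness. Corollary \ref{cor-depth} separates each depth from the next at unlimited width.
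\end{itemize}

\subsection{Related works}
The closest work is \citet{zhang2025}, which builds on the layerwise covering argument of \citet{bartlett2017}. Their covering recursion permits a different norm at each layer, and this suggested the present question. \citet{li2025} derive bounds through a structural measure that they call Lipschitz complexity. \citet{liu2025} prove regression rates for spline KANs with smooth components, and \citet{wang2026} analyze gradient descent on two-layer KANs. On the approximation side, \citet{tankman2026a,tankman2026b} studies layerwise Lipschitz products, edgewise and in the $\ell_\infty$ norm, and \citet{ni2026} bound from below the number of spline coefficients needed on Sobolev balls. We know of no earlier determination of the rate for KANs under operator norm constraints alone.

For multi-layer perceptrons (MLPs), path norm constraints give the rate $n^{-1/2}$ at every depth \citep{golowich2018,barron2019}. \citet{nakhleh2026} extend this to many activations and conclude that the resulting classes remain small however deep the network is. Euclidean operator norms alone are known to be insufficient for size-independent bounds in several settings \citep{golowich2018,vardi2022}, and our case $1<p<\infty$ is a result of the same kind. The case $p=\infty$ follows from the chain rule of \citet{maurer2016} and is included for comparison; see also \citet{follain2024} for shallow networks with learned activations.

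Our proofs borrow several ideas. The upper bound decomposes an $\ell_1$-valued map into level sets, as in the theory of cut metrics \citep{deza1997}, and applies Maurey's sampling at many scales, as in entropy estimates for convex hulls \citep{ball1990,carl1999}. The lower bound uses the self-correction of linear functions \citep{blum1993} and of low-degree polynomials \citep{beaver1990}, which give the basic locally decodable codes \citep{katz2000}. \citet{briet2019} found a related link between such codes and the failure of uniform convergence. Entropy obstructions to superposition, governed by the ratio $d/s$, go back to \citet{vitushkin1954} and \citet{kolmogorov1959}.

Section \ref{sec-stat} states the generalization bounds and the matching lower bounds. Section \ref{sec-approx} treats approximation, and Section \ref{sec-discuss} lists what remains open. All proofs, and a comparison with MLPs, are in the appendix.

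\section{Statistical Analysis}\label{sec-stat}
Let $(\x_1,y_1),\dots,(\x_n,y_n)$ be independent copies of a pair $(\x,y)$ with $\x\in[0,1]^d$, where $n\geq2$. For a loss $\mathcal L$, the risk of a real-valued predictor $f$ is $R(f)=\E[\mathcal L(f(\x),y)]$. We measure a class $\mathcal F$ by its worst-case Rademacher complexity
\begin{align*}
\Rad_n(\mathcal F)=\sup_{\x_1,\dots,\x_n\in[0,1]^d}\frac1n\,\E\Big[\sup_{f\in\mathcal F}\sum_{i=1}^ne_if(\x_i)\Big],
\end{align*}
where the $e_i$ are independent uniform signs.

\subsection{Notation and definitions}
We write $[m]=\{0,\dots,m-1\}$ and $1/p+1/p'=1$. The letters $C$ and $c$ denote positive constants. They depend only on their subscripts unless we say otherwise.

Activation functions are arbitrary Lipschitz functions on $\R$, and widths are finite but arbitrary. For a layer $\bPsi$ with activation functions $\psi_{ij}$, let $\Lip_p(\bPsi)$ be its Lipschitz constant from $\ell_p$ to $\ell_p$. This is the essential supremum of the operator norm of the Jacobian $(\psi_{ij}'(z_j))$, whose columns vary independently. In particular,
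\begin{align}\label{eq-lip}
\Lip_1(\bPsi)=\max_j\,\esssup_{t\in\R}\sum_i|\psi_{ij}'(t)|,\qquad \Lip_\infty(\bPsi)=\max_i\sum_j\Lip(\psi_{ij}).
\end{align}
We call $\prod_l\Lip_p(\bPsi_l)$ the \emph{$\ell_p$ product} of the network (\ref{eq-kan}), and define
\begin{align*}
\M_{L,p}(\rho)=\big\{f:[0,1]^d\to\R:\ f(\mathbf 0)=0,\ f\text{ is a KAN of depth $L$ with $\ell_p$ product at most }\rho\big\}.
\end{align*}
Replacing $\bPsi_l$ and $\bPsi_{l+1}$ by $a\bPsi_l$ and $\bPsi_{l+1}(\cdot/a)$ changes neither $f$ nor the product. Hence $\M_{L,p}(\rho)=\rho\M_{L,p}(1)$, and in $\M_{L,p}(1)$ we may assume that every layer is $1$-Lipschitz. Appending identity layers shows that the classes increase with $L$. A KAN layer followed by an affine map is again a KAN layer.

\subsection{Risk analysis: layers that are Lipschitz in the $\ell_1$ norm}
Fix $\x_1,\dots,\x_n\in[0,1]^d$ and identify a function with its vector of sample values. For $u\in\R^n$, put $|u|_q=(n^{-1}\sum_i|u_i|^q)^{1/q}$. Call a KAN a \emph{unit network} if $\Lip_1(\bPsi_l)\leq1$ for every $l$.

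We shall cover the level sets of the nodes, and only on average. Let $z_{l,j}$ be the function computed at node $j$ of layer $l$, with $z_{0,j}(\x)=x_j$, and let $I_{l,j}$ be the compact interval $z_{l,j}([0,1]^d)$. Define a measure $\mu_l$ on $\{0,1\}^n$ by
\begin{align*}
\mu_l(\{S\})=\sum_j\operatorname{Leb}\big\{t\in I_{l,j}:\mathbf 1\{z_{l,j}>t\}=S\big\}.
\end{align*}
In a unit network this measure has total mass at most $d$, whatever the widths (Lemma \ref{lem-mass}). For an integer $r\geq0$, let $\sH_l(r)$ be the least value of $\log|\mathcal S|$ over nonempty $\mathcal S\subset\{0,1\}^n$ such that
\begin{align}\label{eq-dict}
\int\min_{S'\in\mathcal S}|S-S'|_1\,d\mu_l(S)\leq2^{-r}d\qquad\text{for every unit network}.
\end{align}
For $J\geq1$, set
\begin{align*}
\sE_l(J)=\sum_{r=1}^J\sqrt{2^{-r}\{\sH_l(r)+r\}}.
\end{align*}

\begin{proposition}\label{prop-rec}
For all $J\geq1$ and $l\geq0$,
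\begin{align*}
\sE_0(J)\leq C\sqrt{\log(2d)},\qquad \sE_1(J)\leq CJ\sqrt d,\qquad \sE_{l+1}(J)\leq C\,2^{J/2}\,\sE_l(J+2).
\end{align*}
\end{proposition}

Roughly, each layer multiplies the entropy at accuracy $\epsilon$ by $1/\epsilon$. Sampling at a single scale would give $1/\epsilon^2$. The saving arises because two indicators at distance $\epsilon$ in $|\cdot|_1$ differ by a vector whose squared $|\cdot|_2$ norm is also only $\epsilon$. The last two layers are handled together.

\begin{proposition}\label{prop-last}
For $L\geq2$ and $J\geq1$,
\begin{align*}
\frac1n\,\E\Big[\sup_{f\in\M_{L,1}(1)}\sum_{i=1}^ne_if(\x_i)\Big]\leq2^{-J}d+\frac{Cd\,\sE_{L-2}(J)}{\sqrt n}.
\end{align*}
\end{proposition}

\begin{theorem}\label{thm-upper}
For every $d\geq1$,
\begin{align}
\Rad_n(\M_{L,1}(\rho))&\leq C_L\,d\rho\left(\frac{d\log^2n}{n}\right)^{1/(L-1)}&&\text{if }L\geq3,\label{eq-up1}\\
\Rad_n(\M_{L,1}(\rho))&\leq C_L\,d\rho\left(\frac{\log(2d)}{n}\right)^{1/L}&&\text{if }L\geq2.\label{eq-up2}
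\end{align}
\end{theorem}

\begin{corollary}\label{cor-risk}
Let $L\geq3$. Suppose that $\mathcal L$ takes values in $[0,M]$ and is $B$-Lipschitz in its first argument. With probability at least $1-\eta$, every $f\in\M_{L,1}(\rho)$ satisfies
\begin{align*}
R(f)\leq\frac1n\sum_{i=1}^n\mathcal L(f(\x_i),y_i)+C_LBd\rho\min\left\{\Big(\frac{d\log^2n}{n}\Big)^{\frac1{L-1}},\Big(\frac{\log(2d)}{n}\Big)^{\frac1L}\right\}+M\sqrt{\frac{\log(1/\eta)}{2n}}.
\end{align*}
\end{corollary}

\begin{remark}
The factor $d\rho$ is the natural scale of the class, since $d$ is the $\ell_1$ diameter of the cube. For example, the test function $\exp\{d^{-1}\sum_j\sin^2(\pi x_j/2)\}$ of \citet{liu2024} has a representation with $d\rho\leq e\pi/2$ in every dimension.
\end{remark}

\begin{remark}
By (\ref{eq-lip}), computing $\Lip_1(\bPsi)$ takes one univariate maximization per input node. It is a convex function of the spline coefficients of the layer, and it is unchanged when the same splines are written on a finer grid.
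\end{remark}

\subsection{Risk analysis: matching lower bounds}
In the formula for $\Lip_1$, the supremum over $t$ stands outside the sum over $i$. A node may therefore send its signal to different nodes according to its own value, at no extra cost. Random functions give a convenient way to use this freedom.

Fix $X\subset\R^d$. A \emph{random function} is a family $Z=(Z_\omega)_{\omega\in\Omega}$ of real functions on $X$, indexed by a finite probability space. Let $N_l(Z)\in[0,\infty]$ be the infimum of the $\ell_1$ products of the KANs of depth $l$ whose output on $X$ is the vector $(\Prob(\omega)Z_\omega(\x))_{\omega\in\Omega}$. For a one-point space, this is the cost of computing an ordinary function.

\begin{proposition}\label{prop-couple}
\begin{enumerate}
\item[(a)] $N_l(Z)$ depends only on the law of $Z$. It is subadditive and absolutely homogeneous in $Z$, it is nonincreasing in $l$, and conditional expectation does not increase it.
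\item[(b)] If $Z(\x)=\sum_jZ^j(x_j)$, then $N_1(Z)\leq\max_j\E[\Lip(Z^j)]$.
\item[(c)] Let $W$ be a real random variable. Let finitely many pairs $(W_u,Z_u)$, arbitrarily coupled, each have the law of $(W,Z)$. If $\beta_u:\R\to\R$ are Lipschitz and $\sum_u|\beta_u'|\leq1$ almost everywhere, then
\begin{align*}
N_{l+1}\Big(\sum_uW_u\,\beta_u(Z_u)\Big)\leq N_l(WZ).
\end{align*}
\end{enumerate}
\end{proposition}

The number of terms does not enter the bound in (c). As a result, each layer can add one index to a \emph{random} table of signs. One further layer recovers any prescribed table $b$ from the two random tables $h$ and $hb$.

\begin{proposition}\label{prop-lookup}
Let $\theta:X\to[0,1/4]$, and let $v$ map $X$ into a finite set $V$. Let $A_1,\dots,A_j:X\to\R$ take values in $[m]$ wherever $\theta>0$. Suppose that $N_l(\theta\,h(v))\leq\lambda$ for a uniformly random $h:V\to\{\pm1\}$. Then, for every $b:V\times[m]^j\to[-1,1]$,
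\begin{align*}
N_{l+j+1}\big(\theta\,b(v,A_1,\dots,A_j)\big)\leq2\Big(\lambda+\sum_{i=1}^jN_1(A_i)\Big),
\end{align*}
where the function on the left is zero wherever $\theta=0$.
\end{proposition}

We say that a class \emph{shatters} a set \emph{at height $\gamma$} if every $\{0,\gamma\}$-valued function on the set is the restriction of a member of the class.

\begin{theorem}\label{thm-lower}
Let $L\geq2$ and $k=\min\{d,L-1\}$. The class $\M_{L,1}(\rho)$ shatters a set of $2n$ points at a height $\gamma$ such that
\begin{enumerate}
\item[(a)] $\gamma\geq c_L\,\rho\,n^{-1/k}$;
\item[(b)] $\gamma\geq c_L\,d\rho\,n^{-1/L}$, provided that $d\geq12Ln^{2/L}$;
\item[(c)] $\gamma\geq c_L\,\rho\,n^{-1/k}/\log^2n$, using only networks with at most $C_Ln^3$ nodes per hidden layer and piecewise linear activation functions with at most $C_Ln$ pieces.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor-minimax}
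In each case of Theorem \ref{thm-lower}, the class has Rademacher complexity at least $\gamma/2$. Moreover, for every estimator $\widehat f$ based on $n$ observations, there are a member $f$ of the class and a law of $\x$ such that, with noiseless responses $y=f(\x)$,
\begin{align*}
\E|\widehat f(\x)-f(\x)|\geq\gamma/4.
\end{align*}
\end{corollary}

Thus (\ref{eq-up1}) is sharp up to $(\log n)^{2/(L-1)}$ for fixed $d\geq L-1$, and (\ref{eq-up2}) is sharp up to $(\log 2d)^{1/L}$ for large $d$. By (c), allowing powers of the logarithm of the network size cannot improve the exponent in (\ref{eq-up1}).

\subsection{Risk analysis: general $\ell_p$ norms}
We next construct sums of bumps exactly, on the whole space. Let $d\geq2$, and let $m\geq2$ be a power of two. Let $\tau:\R\to[0,1/(4d)]$ be $1$-Lipschitz and vanish outside $(-1/4,1/4)$. For $b:[m]^d\to[-1,1]$, define
\begin{align*}
F_b(\x)=\sum_{\mathbf c\in[m]^d}b(\mathbf c)\prod_{j=1}^d\tau(x_j-c_j),\qquad\x\in\R^d.
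\end{align*}

\begin{proposition}\label{prop-bump}
\begin{enumerate}
\item[(a)] For each integer $2\leq k\leq d$, a KAN of depth $k+1$ computes $F_b$ with $\ell_1$ product at most $C_d\,m^{d/k-1}\sqrt{\log m}$.
\item[(b)] For $1<p<\infty$, a KAN of depth $3$ computes $F_b$ with $\ell_p$ product at most $C_{d,p}$. If $b$ is $\{0,1\}$-valued, width $m^{C_{d,p}}$ suffices.
\end{enumerate}
\end{proposition}

For $d\geq2$, define the \emph{effective dimension}
\begin{align*}
\kappa=\begin{cases}
\min\{d,L-1\}&\text{if }L\geq3\text{ and }p=1,\\
d&\text{if }L\geq3\text{ and }1<p<\infty,\\
2&\text{if }L\leq2\text{ or }p=\infty.
\end{cases}
\end{align*}
For $d=1$, put $\kappa=2$.

\begin{theorem}\label{thm-all}
For all $d,L\geq1$ and $1\leq p\leq\infty$,
\begin{align*}
c_{d,L,p}\,\rho\,n^{-1/\kappa}\leq\Rad_n(\M_{L,p}(\rho))\leq C_{d,L,p}\,\rho\,n^{-1/\kappa}\log n.
\end{align*}
\end{theorem}

\begin{remark}
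For $p=2$ and $L,d\geq3$, the lower bound uses networks whose widths and numbers of basis functions are polynomial in $n$. Euclidean Lipschitz constants therefore give no better exponent than the Lipschitz continuity of $f$ itself, even with logarithmic factors in the size. Some factor such as the last one in (\ref{eq-zz}) is needed. Among the $\ell_p$ norms, only $\ell_1$ and $\ell_\infty$ give exponents that stay bounded away from zero as $d$ grows.
\end{remark}

\section{Stable Superpositions}\label{sec-approx}
The Kolmogorov--Arnold theorem gives no bound on the Lipschitz constants of its layers. We now ask how deep a network must be for their product to remain bounded as the approximation error tends to zero.

For $s>0$, let $\mathcal H^s$ be the H\"older ball on $[0,1]^d$. Its members have all partial derivatives of order at most $s_0=\lceil s\rceil-1$ bounded by one, and those of order $s_0$ are $(s-s_0)$-H\"older with constant one. Let $\rho^*(\epsilon)$ be the infimum of all $\rho$ such that every $f\in\mathcal H^s$ is within uniform distance $\epsilon$ of a KAN of depth $L$ with $\ell_p$ product at most $\rho$.

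\begin{theorem}\label{thm-approx}
Let $d\geq2$, $L\geq3$ and $1\leq p<\infty$. The following hold for all sufficiently small $\epsilon$, with constants depending on $d,L,p,s$.
\begin{enumerate}
\item[(a)] If $s>d/\kappa$, then $\rho^*(\epsilon)\leq C$.
\item[(b)] If $s=d/\kappa$, then $\rho^*(\epsilon)\leq C\log^{3/2}(1/\epsilon)$.
\item[(c)] If $s<d/\kappa$, then
\begin{align*}
\frac{c\,\epsilon^{1-d/(s\kappa)}}{\log(1/\epsilon)}\leq\rho^*(\epsilon)\leq C\,\epsilon^{1-d/(s\kappa)}\sqrt{\log(1/\epsilon)}.
\end{align*}
\end{enumerate}
The lower bound in (c) also holds when $L\leq2$ or $p=\infty$.
\end{theorem}

\begin{corollary}\label{cor-depth}
Let $p=1$.
\begin{enumerate}
\item[(a)] If $s>1$ and $d/s>2$ is not an integer, then $\rho^*(\epsilon)$ stays bounded as $\epsilon\to0$ if and only if $L\geq\lceil d/s\rceil+1$.
\item[(b)] Let $3\leq L\leq d$. For every sufficiently small $\epsilon$, there is an $f\in\M_{L+1,1}(1)$ such that every KAN of depth $L$ within uniform distance $\epsilon$ of $f$, whatever its width, has $\ell_1$ product at least $c_d\,\epsilon^{-1/(L-1)}/\log(1/\epsilon)$.
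\end{enumerate}
\end{corollary}

\section{Discussions}\label{sec-discuss}
The choice of operator norm changes the exponent of the generalization rate of KANs. The $\ell_\infty$ norm keeps the parametric rate at every depth, and the Euclidean norm reaches the full curse of dimensionality at depth three. The $\ell_1$ norm passes from one to the other in unit steps, so the depth sets the effective dimension of the model. The same effective dimension governs approximation.

Several questions remain. (i) Our upper and lower bounds differ by logarithmic factors, and we have not optimized $C_L$. (ii) We do not know whether $\rho^*(\epsilon)$ is bounded at the critical smoothness $s=d/\kappa$. This includes the approximation of all Lipschitz functions at depth $d+1$. (iii) For $p=1$, the networks in Theorem \ref{thm-approx} are exponentially wide. Theorem \ref{thm-lower}(c) suggests that better codes can reduce the width. (iv) The results concern whole classes and worst-case distributions. They do not say which networks gradient descent finds, or how well the $\ell_1$ product works as a penalty in practice.

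\newpage
\appendix
\section{Appendix}

\subsection{Comparison with MLPs}
A ReLU network without biases is a KAN in which the activation functions leaving a node are multiples of one function. The $\ell_1$ Lipschitz constant of a layer is then the largest absolute column sum of its weight matrix. If the $\ell_1$ product is at most $\rho$, the absolute weight products along all paths sum to at most $d\rho$. The path norm bound \citep{golowich2018,barron2019} then gives Rademacher complexity $O(d\rho\sqrt{(L+\log d)/n})$. By Theorem \ref{thm-lower}, KANs under the same constraint have a strictly slower rate when $L\geq4$ and $d\geq3$.

The difference lies in the order of the supremum and the sum in (\ref{eq-lip}). For an MLP, $\sup_t\sum_i|\psi_{ij}'(t)|$ equals $\sum_i\sup_t|\psi_{ij}'(t)|$. For locally supported splines, the first quantity can be smaller than the second by a factor of the order of the grid size.

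\subsection{Auxiliary lemmas}
For $T\subset\R^n$, put $\Gau(T)=n^{-1/2}\E\sup_{u\in T}\sum_ig_iu_i$, where the $g_i$ are independent standard Gaussian variables. Then $\Gau(\conv T)=\Gau(T)$, and by Jensen's inequality the empirical Rademacher complexity of $T$ is at most $\sqrt{\pi/(2n)}\,\Gau(T)$. Let $\Phi$ be the set of $1$-Lipschitz functions $\phi:\R\to\R$ with $\phi(0)=0$. Write $\Phi\circ T=\{\phi(u):\phi\in\Phi,u\in T\}$, with $\phi$ applied coordinatewise.

The first lemma is a special case of the chain rule of \citet{maurer2016}, up to constants. We include a short proof.

\begin{lemma}\label{lem-contract}
If $T\subset[-1,1]^n$, then $\Gau(\Phi\circ T)\leq\sqrt2\,\Gau(T)+C$.
\end{lemma}

\begin{proof}
For $r\geq1$, the set $\Phi$ has a $2^{-r}$-net of cardinality at most $\exp(C2^r)$ in the uniform norm on $[-1,1]$. Let $\phi_r$ be a nearest point to $\phi$ in this net. Put $Y_\phi=\sum_{r\geq1}2^{-r}g_{r,\phi_r}$, where the $g_{r,\cdot}$ are further independent standard Gaussian variables. Then $\E\sup_\phi Y_\phi\leq C\sum_r2^{-r/2}\leq C$.

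Suppose that $\phi$ and $\phi'$ are at distance $\delta\in(0,2]$, and take the least $r$ with $2^{1-r}<\delta$. Then $\phi_r\neq\phi'_r$ and $2^{-r}\geq\delta/4$, so $\E(Y_\phi-Y_{\phi'})^2\geq\delta^2/8$. Hence
\begin{align*}
|\phi(u)-\phi'(u')|_2^2\leq2|u-u'|_2^2+16\,\E(Y_\phi-Y_{\phi'})^2.
\end{align*}
The Sudakov--Fernique inequality, applied with the process $\sqrt{2/n}\sum_ig_iu_i+4Y_\phi$, gives the claim.
\end{proof}

\begin{lemma}\label{lem-mass}
In a unit network, each node $i$ of layer $l+1$ can be written as $z_{l+1,i}=\zeta_i+w_iu_i$, where $\zeta_i$ is a constant, $w_i\geq0$, and $|u_i|\leq1$ on $[0,1]^d$. On the sample, $u_i=\E_i[\sigma S]$, where $\E_i$ is the expectation under a law for $(\sigma,S)\in\{\pm1\}\times\{0,1\}^n$. For every nonnegative function $\varphi$,
\begin{align}\label{eq-dom}
\sum_iw_i\,\E_i[\varphi(S)]\leq\int\varphi\,d\mu_l.
\end{align}
Moreover, every $\mu_l$ has total mass at most $d$, and $\sum_iw_i\leq d$.
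\end{lemma}

\begin{proof}
Write $\psi_{ij}=\psi_{l+1,i,j}$. On the cube,
\begin{align*}
z_{l+1,i}=\sum_j\psi_{ij}(\min I_{l,j})+\sum_j\int_{I_{l,j}}\psi_{ij}'(t)\,\mathbf 1\{z_{l,j}>t\}\,dt.
\end{align*}
Let $\zeta_i$ be the first sum, and let $w_i=\sum_j\int_{I_{l,j}}|\psi_{ij}'|$. If $w_i>0$, draw $(j,t)$ with density $|\psi_{ij}'(t)|/w_i$ on $t\in I_{l,j}$, and put $\sigma=\operatorname{sign}\psi_{ij}'(t)$ and $S=\mathbf 1\{z_{l,j}>t\}$. If $w_i=0$, take $u_i=0$ and $S=0$. Inequality (\ref{eq-dom}) follows from $\sum_i|\psi_{ij}'(t)|\leq1$.

The interval $I_{l+1,i}$ has length at most $w_i$. Taking $\varphi=1$, we see that the mass of $\mu_{l+1}$ is at most $\sum_iw_i$, which is at most the mass of $\mu_l$. The mass of $\mu_0$ is $d$.
\end{proof}

\begin{lemma}\label{lem-sum}
Let two KANs with the same depth, input dimension and output dimension have $\ell_p$ products at most $\lambda,\lambda'>0$. Then a KAN of that depth computes their sum with $\ell_p$ product at most $\lambda+\lambda'$.
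\end{lemma}

\begin{proof}
At depth one, add the activation functions. Otherwise, rescale the first network so that its first layer is $\lambda^{1/p}$-Lipschitz, its last layer is $\lambda^{1/p'}$-Lipschitz, and its other layers are $1$-Lipschitz. Do the same for the second network with $\lambda'$. Run the two side by side and add their outputs. The new first layer is $(\lambda+\lambda')^{1/p}$-Lipschitz and the middle layers are $1$-Lipschitz. By H\"older's inequality, the last layer is $(\lambda+\lambda')^{1/p'}$-Lipschitz.
\end{proof}

We also use two published results.

\begin{lemma}[\citealp{bonami1970}]\label{lem-bonami}
If $g$ is a polynomial of degree at most $d$ in independent uniform signs and $q\geq2$, then $\|g\|_{L_q}\leq(q-1)^{d/2}\|g\|_{L_2}$.
\end{lemma}

\begin{lemma}[Section 4 of \citealp{devore1988}]\label{lem-spline}
Let $\mathsf B$ be the cardinal B-spline of order $\nu=\lceil s\rceil+1$. It is $1$-Lipschitz, takes values in $[0,1]$ and vanishes outside $(0,\nu)$. Let $\Sigma_r$ be the span on $[0,1]^d$ of the functions $\prod_j\mathsf B(2^rx_j-a_j)$ with integers $-\nu<a_j<2^r$. Then $\Sigma_r\subset\Sigma_{r+1}$, and the coefficients of any $g\in\Sigma_r$ are bounded by $C_{d,s}\|g\|_\infty$. Every $f\in\mathcal H^s$ is within uniform distance $C_{d,s}2^{-rs}$ of $\Sigma_r$.
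\end{lemma}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop-rec}]
We use the notation of Lemma \ref{lem-mass}.

\medskip\noindent\textbf{Step 1: the input layer.} Round each threshold $t\in[0,1)$ down to a multiple $\bar t$ of $2^{-r}$. For a fixed point $\x$ and a fixed $j$, the indicators $\mathbf 1\{x_j>t\}$ and $\mathbf 1\{x_j>\bar t\}$ differ for a set of $t$ of measure at most $2^{-r}$. The $d2^r$ rounded indicators therefore satisfy (\ref{eq-dict}). Hence $\sH_0(r)\leq\log d+r$, which gives the bound on $\sE_0$.

\medskip\noindent\textbf{Step 2: from functions to level sets.} Let $J\geq3$. Suppose that $\mathcal V\subset\R^n$ is finite, and that for every unit network there are $v_i\in\mathcal V$ with
\begin{align}\label{eq-V}
\sum_iw_i|u_i-v_i|_1\leq3\cdot2^{-J}d,
\end{align}
where $i$ runs over layer $l+1$. We claim that
\begin{align}\label{eq-level}
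\sH_{l+1}(J-2)\leq\log|\mathcal V|+J+2.
\end{align}
Truncate the entries of each $v\in\mathcal V$ to $[-1,1]$ and round them to multiples of $2^{-J}$. The left side of (\ref{eq-V}) is then at most $4\cdot2^{-J}d$. Each $v$ now has at most $2^{J+2}$ distinct level sets $\mathbf 1\{v>t\}$. Let $\mathcal S$ consist of all of them. For $w_i>0$, the level sets of $\zeta_i+w_iv_i$ belong to $\mathcal S$, and
\begin{align*}
\int_\R\big|\mathbf 1\{z_{l+1,i}>t\}-\mathbf 1\{\zeta_i+w_iv_i>t\}\big|_1\,dt=w_i|u_i-v_i|_1.
\end{align*}
Nodes with $w_i=0$ contribute nothing to $\mu_{l+1}$. Summing over $i$ proves (\ref{eq-level}).

\medskip\noindent\textbf{Step 3: the first hidden layer.} Take $l=0$ and $N=d2^J$. Round the thresholds in each $u_i$ as in Step 1, with $r=J$. Since $\sum_i|\psi_{1,i,j}'|\leq1$, the total weighted error is at most $2^{-J}d$. Each resulting function has the form
\begin{align*}
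\sum_{j=1}^d\sum_{a\in[2^J]}\alpha_{j,a}\mathbf 1\{x_j>a2^{-J}\},\qquad\sum_{j,a}|\alpha_{j,a}|\leq1.
\end{align*}
For each $j$, round the partial sums $\sum_{a'\leq a}\alpha_{j,a'}$ to the nearest multiples of $1/N$. This changes the function by at most $d/N=2^{-J}$ at every point. The new coefficients are $n_{j,a}/N$ with integers $|n_{j,a}|\leq N|\alpha_{j,a}|+1$. There are $N$ of them, and $\sum|n_{j,a}|\leq2N$. Hence (\ref{eq-V}) holds with $|\mathcal V|\leq2^N\binom{3N}{N}\leq16^N$. By (\ref{eq-level}), $\sH_1(r)\leq Cd2^r$, which gives the bound on $\sE_1$.

\medskip\noindent\textbf{Step 4: decomposition into scales.} Fix $l\geq0$ and $J\geq1$. Write $H_r=\sH_l(r)+r$ and $E=\sE_l(J)$. Let $\mathcal S_r$ attain $\sH_l(r)$. Since $\mu_l$ has mass at most $d$, we may take $\mathcal S_0=\{0\}$. Let $\pi_rS$ be a nearest point to $S$ in $\mathcal S_r$, and put $\Delta_r=\pi_rS-\pi_{r-1}S$. Since $\sH_l$ is nondecreasing, $\sigma\Delta_r$ lies in a symmetric set $\mathcal D_r$ of at most $2|\mathcal S_r||\mathcal S_{r-1}|\leq e^{2H_r}$ vectors. This set does not depend on the network. Define
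\begin{align*}
\bar u_i=\E_i[\sigma\,\pi_JS]=\sum_{r=1}^J\E_i[\sigma\Delta_r]\in[-1,1]^n,\qquad q_{i,r}=\E_i|\Delta_r|_2^2.
\end{align*}
The entries of $\Delta_r$ lie in $\{0,\pm1\}$, so $|\Delta_r|_2^2=|\Delta_r|_1$. Therefore (\ref{eq-dict}) and (\ref{eq-dom}) give
\begin{align}\label{eq-scales}
\sum_iw_i|u_i-\bar u_i|_1\leq2^{-J}d,\qquad\sum_iw_iq_{i,r}\leq3\cdot2^{-r}d.
\end{align}

\medskip\noindent\textbf{Step 5: sampling.} Let $J\geq3$ and $k_r=\lceil4^JE\sqrt{2^{-r}/H_r}\rceil$. Since $\sum_{r\leq J}H_r\leq2^JE^2$, we have
\begin{align*}
\sum_{r=1}^J\frac{2^{-r}}{k_r}\leq4^{-J},\qquad\sum_{r=1}^Jk_rH_r\leq2\cdot4^JE^2.
\end{align*}
Let $\mathcal V$ consist of all sums over $r\leq J$ of an average of $k_r$ elements of $\mathcal D_r$, with repetitions allowed. Then $\log|\mathcal V|\leq4^{J+1}E^2$.

For a fixed node $i$, replace each $\E_i[\sigma\Delta_r]$ by the average of $k_r$ independent samples, independently over $r$. The resulting random element of $\mathcal V$ has mean $\bar u_i$ and mean squared error at most $\sum_rq_{i,r}/k_r$ in $|\cdot|_2$. Some realization $v_i$ has squared error no larger than this. By the Cauchy--Schwarz inequality and (\ref{eq-scales}),
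\begin{align*}
\sum_iw_i|\bar u_i-v_i|_1\leq\Big(\sum_iw_i\Big)^{1/2}\Big(\sum_r\frac1{k_r}\sum_iw_iq_{i,r}\Big)^{1/2}\leq\sqrt3\cdot2^{-J}d.
\end{align*}
So (\ref{eq-V}) holds. Apply (\ref{eq-level}) with $J=r+2$. As $\sE_l\geq2^{-1/2}$, we obtain $\sH_{l+1}(r)+r\leq C4^r\sE_l(r+2)^2$ for all $r\geq1$. Consequently, for every $J\geq1$,
\[
\sE_{l+1}(J)\leq C\sum_{r=1}^J2^{r/2}\sE_l(r+2)\leq C\,2^{J/2}\sE_l(J+2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-last}]
Use Step 4 above with $l=L-2$. Let a unit network compute $f$, with $f(\mathbf 0)=0$. Each activation function in its last layer is $1$-Lipschitz. By Lemma \ref{lem-mass},
\begin{align*}
f=\zeta+\sum_iw_i\phi_i(u_i),\qquad\phi_i\in\Phi,
\end{align*}
for a constant $\zeta$. Evaluation at the origin gives $|\zeta|\leq d$, so the constant contributes at most $d/\sqrt n$ to the Rademacher complexity. By (\ref{eq-scales}), replacing every $u_i$ by $\bar u_i$ changes $f$ by at most $2^{-J}d$ in $|\cdot|_1$. It remains to show that the set of all vectors $\sum_iw_i\phi_i(\bar u_i)$ satisfies $\Gau\leq CdE$.

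Let $\mathcal C$ be the convex hull of the origin and the vectors $\Delta/(|\Delta|_2\sqrt{H_r})$, where $1\leq r\leq J$ and $\Delta\in\mathcal D_r\setminus\{0\}$. For $t\geq3$, a union bound and $H_r\geq r$ give
\begin{align*}
\Prob\Big(\sup_{u\in\mathcal C}n^{-1/2}\sum_{a=1}^ng_au_a>t\Big)\leq\sum_re^{2H_r-t^2H_r/2}\leq\sum_{r\geq1}e^{-rt^2/4}.
\end{align*}
Thus $\Gau(\mathcal C)\leq C$. Put $T=\mathcal C\cap[-1,1]^n$ and $a_i=1+\sum_r\sqrt{H_rq_{i,r}}$. Since $\E_i|\Delta_r|_2\leq\sqrt{q_{i,r}}$ and $a_i\geq1$, we have $\bar u_i/a_i\in T$. The function $t\mapsto\phi_i(a_it)/a_i$ belongs to $\Phi$, so $\phi_i(\bar u_i)\in a_i(\Phi\circ T)$. By the Cauchy--Schwarz inequality and (\ref{eq-scales}),
\begin{align*}
\sum_iw_ia_i\leq d+\sum_r\sqrt{H_r}\,\sqrt{3\cdot2^{-r}d^2}\leq4dE.
\end{align*}
Since $0\in\Phi\circ T$, it follows that $\sum_iw_i\phi_i(\bar u_i)\in4dE\conv(\Phi\circ T)$. This set does not depend on the network, and Lemma \ref{lem-contract} completes the proof.
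\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper} and Corollary \ref{cor-risk}]
We may take $\rho=1$. Iterating Proposition \ref{prop-rec}, starting from layer one (for $L\geq3$) or from layer zero, gives
\begin{align*}
\sE_{L-2}(J)\leq C_L2^{J(L-3)/2}J\sqrt d,\qquad\sE_{L-2}(J)\leq C_L2^{J(L-2)/2}\sqrt{\log(2d)}.
\end{align*}
By Proposition \ref{prop-last}, the Rademacher complexity is bounded, respectively, by
\begin{align*}
C_Ld\,2^{-J}\Big(1+J\sqrt{2^{J(L-1)}d/n}\Big)\qquad\text{and}\qquad C_Ld\,2^{-J}\Big(1+\sqrt{2^{JL}\log(2d)/n}\Big).
\end{align*}
Let $\delta=(d\log^2n/n)^{1/(L-1)}$ in the first case and $\delta=(\log(2d)/n)^{1/L}$ in the second. If $\delta>1/2$, the claim follows from $|f|\leq d$. Otherwise, take $J=\lfloor\log_2(1/\delta)\rfloor$, which lies between $1$ and $C\log n$. The corresponding expression is then at most $C_Ld\delta$.

For the corollary, the standard Rademacher bound and the contraction inequality \citep[Theorem 3.3 and Lemma 5.7]{mohri2018} show that, with probability at least $1-\eta$, the risk exceeds the empirical risk by at most $2B\Rad_n+M\sqrt{\log(1/\eta)/(2n)}$, uniformly over the class.
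\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-couple}]
(a) Adding together groups of output coordinates is a linear map of $\ell_1$ norm one. So is splitting a coordinate into nonnegative proportions. Both can be absorbed into the last layer. These two operations pass between any two realizations of a law, and they also implement conditional expectation. Subadditivity is Lemma \ref{lem-sum}. Homogeneity follows by scaling the last layer, and monotonicity by appending an identity layer.

(b) Use the activation functions $\Prob(\omega)Z^j_\omega$ and apply (\ref{eq-lip}).

(c) Realize $(W,Z)$ on the set of its values $(w,z)$, with probabilities $\pi_{w,z}>0$. By (a), there are networks of depth $l$ with outputs $\pi_{w,z}\,w\,z(\x)$ and with $\ell_1$ product arbitrarily close to $N_l(WZ)$. Append a layer whose nodes are the points $\omega$ of the space that carries all the pairs $(W_u,Z_u)$. For $w\neq0$, the edge from $(w,z)$ to $\omega$ has the activation function
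\begin{align*}
t\mapsto\Prob(\omega)\,w\sum_{u:\,(W_u,Z_u)(\omega)=(w,z)}\beta_u\Big(\frac t{\pi_{w,z}w}\Big).
\end{align*}
For $w=0$, it is zero. Node $\omega$ then computes $\Prob(\omega)$ times the value of $\sum_uW_u\beta_u(Z_u)$ at $\omega$. For almost every $t$, the absolute derivatives of the edges leaving $(w,z)$ sum to at most
\begin{align*}
\sum_u\frac{\Prob\{(W_u,Z_u)=(w,z)\}}{\pi_{w,z}}\,\Big|\beta_u'\Big(\frac t{\pi_{w,z}w}\Big)\Big|=\sum_u\Big|\beta_u'\Big(\frac t{\pi_{w,z}w}\Big)\Big|\leq1.
\end{align*}
By (\ref{eq-lip}), the new layer is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-lookup}]
\textbf{Step 1: adding an index.} Let $h$ be a uniformly random sign function on $V\times[m]$, and let $\clip$ denote truncation to $[-1/4,1/4]$. For $u\in[m]$ and $\sigma\in\{\pm1\}$, put
\begin{align*}
Z_{u,\sigma}=A_1+\sigma\,\theta\,h(v,u),\qquad\beta_{u,\sigma}(t)=\frac\sigma2\clip(t-u).
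\end{align*}
All the $Z_{u,\sigma}$ have the same law, and $N_l(Z_{u,\sigma})\leq\lambda+N_1(A_1)$. Also $\sum_{u,\sigma}|\beta_{u,\sigma}'|\leq1$. We claim that
\begin{align*}
\sum_{u,\sigma}\beta_{u,\sigma}(Z_{u,\sigma})=\theta\,h(v,A_1).
\end{align*}
Where $\theta=0$, the two terms with the same $u$ cancel. Where $\theta>0$, the two terms with $u=A_1$ sum to $\theta\,h(v,A_1)$. For any other $u$, both arguments of $\clip$ lie on the same constant piece, so the terms cancel. This proves the claim.

Proposition \ref{prop-couple}(c), with $W=1$, now gives $N_{l+1}(\theta\,h(v,A_1))\leq\lambda+N_1(A_1)$. Repeat the argument with $(v,A_1)$ in place of $v$, defining it arbitrarily where $\theta=0$. After $j$ steps we find that, for a uniformly random sign function $h$ on $V\times[m]^j$,
\begin{align*}
N_{l+j}(Y)\leq\lambda':=\lambda+\sum_iN_1(A_i),\qquad Y=\theta\,h(v,A_1,\dots,A_j).
\end{align*}

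\noindent\textbf{Step 2: decoding.} Suppose that $b$ takes values in $\{\pm1\}$. Define $Y'$ in the same way as $Y$, with $hb$ in place of $h$. Then $Y'$ has the same law as $Y$, and for every $h$,
\begin{align*}
\theta\,b(v,A_1,\dots,A_j)=\tfrac12|Y+Y'|-\tfrac12|Y-Y'|.
\end{align*}
By Proposition \ref{prop-couple}, $N_{l+j+1}(|Y\pm Y'|)\leq N_{l+j}(Y\pm Y')\leq2\lambda'$. The bound follows. A general $b$ is a convex combination of sign functions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Take $\rho=1$. In each part we compute all two-valued patterns on a set of at least $2n+1$ points that contains the origin. We then keep the patterns that vanish at the origin and discard that point.

\medskip\noindent(a) We use only the first $k$ coordinates. Let $m=\lceil(2n+1)^{1/k}\rceil$ and $X=[m]^k$. Apply Proposition \ref{prop-lookup} with $l=1$, $\theta=1/4$, $v=x_1$, and $A_i=x_{i+1}$ for $1\leq i<k$. Linear interpolation gives $N_1(\theta\,h(x_1))\leq1/2$, and $N_1(A_i)\leq1$. After adding the constant $1/4$, every $\{0,1/2\}$-valued function on $X$ is computed at depth $k+1\leq L$ by a network $f$ with $\ell_1$ product less than $2k$. The functions $f(m\x)/(2km)$ have $\ell_1$ product at most one and give the height $\gamma=1/(4km)$ on $X/m$.

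\medskip\noindent(b) Let $m=2^r$ be the least power of two with $m^L\geq2n+1$, so that $m\leq2(3n)^{1/L}$. Put $d'=(L-1)m^2$. Then $d'\leq12Ln^{2/L}\leq d$. Let $V=\F_2^{2r}$, with characters $\chi_\alpha(v)=(-1)^{\langle\alpha,v\rangle}$.

To each $(v,a_1,\dots,a_{L-2})\in V\times[m]^{L-2}$, assign a point of $[0,1]^{d'}$ made of $L-1$ blocks of $m^2$ coordinates. The first block is $x_\alpha=(1-\chi_\alpha(v))/2$, $\alpha\in V$. All coordinates of block $i+1$ equal $a_i/m$. Let $X$ be the set of these $m^L$ points.

On $X$, the index $A_i=a_i$ is $1/m$ times the sum of its block, so $N_1(A_i)\leq1/m$. A uniformly random sign function on $V$ has the Fourier expansion $h(v)=\sum_\alpha\widehat h(\alpha)(1-2x_\alpha)$. Each $\widehat h(\alpha)$ is an average of $m^2$ independent signs, so $\E|\widehat h(\alpha)|\leq1/m$. By Proposition \ref{prop-couple}(b), $N_1(h(v)/4)\leq1/(2m)$. Proposition \ref{prop-lookup} therefore computes every $\{0,1/2\}$-valued function on $X$ at depth $L$, with $\ell_1$ product less than $2L/m$.

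Finally, repeat every input coordinate $q=\lfloor d/d'\rfloor$ times and pad with zeros. Replace each activation function of the first layer by its average over the $q$ copies of its input. This divides $\Lip_1(\bPsi_1)$ by $q$. The resulting height is $\gamma=qm/(4L)\geq d/(8L^2m)$.

\medskip\noindent(c) We replace the random tables by a Reed--Muller code. Take $m$ and $X$ as in (a), and fix $b:X\to\{0,1\}$. Let $t\geq2$ be the least integer with $t^t\geq m$. Let $\F$ be a field of characteristic two whose size $Q$ satisfies $kt^2\leq Q<2kt^2$. Choose $U\subset\F$ with $|U|=t$, and an injection $[m]\to U^t$. Put $\Gamma=(\F^t)^k$. Let $\iota_l:[m]\to\Gamma$ be this injection placed in block $l$, with zeros elsewhere, and put $\iota(\x)=\sum_l\iota_l(x_l)$.

Interpolation on $U^{tk}$ gives a polynomial $G$ on $\Gamma$, of total degree at most $kt(t-1)\leq Q-2$, such that $G(\iota(\x))=b(\x)$ on $X$. Let $H:\Gamma\to\{0,1\}$ be $G$ followed by an $\F_2$-linear map $\F\to\F_2$ that sends $1$ to $1$. A univariate polynomial of degree at most $Q-2$ sums to zero over $\F$. Hence
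\begin{align}\label{eq-rm}
\sum_{\xi\in\F\setminus\{0\}}H(\iota(\x)+\xi a)\equiv b(\x)\pmod2\qquad\text{for all }a\in\Gamma,\ \x\in X.
\end{align}

For $1\leq l\leq k$, layer $l$ will carry the inputs $x_1,\dots,x_k$ and the nodes
\begin{align*}
z_{l,a}=\frac{2x_{l+1}+y_{l,a}}{|\Gamma|},\qquad y_{l,a}=H\big(a+\iota_1(x_1)+\cdots+\iota_l(x_l)\big),\qquad a\in\Gamma,
\end{align*}
where $x_{k+1}$ is read as $0$. The first layer is obtained by linear interpolation in $x_1$. For the later ones, put $\Lambda(z)=\max\{0,1-|z-1|\}$. On $X$,
\begin{align*}
y_{l+1,a}=\sum_{u\in[m]}\Lambda\big(|\Gamma|\,z_{l,a+\iota_{l+1}(u)}-2u\big).
\end{align*}
For each $u$, a given node $z_{l,a'}$ occurs in this formula for exactly one $a$. The functions $\Lambda(\cdot-2u)$ have supports with disjoint interiors. So the absolute derivatives of the edges leaving $z_{l,a'}$ sum to at most $1$. Those leaving a carried input sum to at most $3$. Each of these $k$ layers therefore has $\Lip_1\leq3$.

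Absorb into layer $k$ the linear map $z'_a=\sum_{\xi\neq0}z_{k,\xi a}$, whose $\ell_1$ norm is $Q-1$. Let $\phi$ be the distance to $2\mathbb Z$ on $[0,Q]$, extended by zero. The final layer $|\Gamma|^{-1}\sum_a\phi(|\Gamma|z'_a)$ is $1$-Lipschitz, and by (\ref{eq-rm}) it outputs $b(\x)$. Rescaling as in (a) gives $\gamma=1/(3^kQm)$.

By the choice of $t$, we have $t^t\leq etm$ and $t=o(\log m)$ as $m\to\infty$. Hence $Q\leq C_L\log^2n$ and
\begin{align*}
|\Gamma|=Q^{tk}\leq(2k)^{tk}(etm)^{2k}\leq C_Ln^3.
\end{align*}
Every activation function is piecewise linear with $O(m+Q)$ pieces.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-minimax}]
On $n$ of the shattered points, choose $f(\x_i)=\gamma\mathbf 1\{e_i=1\}$. This gives the first claim. For the second, let $\x$ be uniform on the $2n$ points, and draw the pattern of $f$ uniformly at random. With probability at least $1/2$, the test point is not among the observations. Its response is then uniform on $\{0,\gamma\}$ given the data, so any prediction has expected absolute error at least $\gamma/2$. The error averaged over patterns is at least $\gamma/4$, and some pattern attains this.
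\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-bump}]
Take $X=\R^d$. Call the cubes $\mathbf c+[-1/4,1/4]^d$, $\mathbf c\in[m]^d$, the \emph{cells}. When $\x$ lies in a cell, $\mathbf c$ denotes its center. For $g:[m]\to[-1,1]$, put $\widetilde g(z)=\sum_{a\in[m]}g(a)\tau(z-a)$. This function is $1$-Lipschitz and bounded by $1/(4d)$. Let $\theta$ be $F_b$ with $b\equiv1$. Then $0\leq\theta\leq1/4$, $\theta$ vanishes outside the cells, and $F_b=\theta\,b(\mathbf c)$.

Let $\beta(z)=z^d$ for $|z|\leq1/4$ and $\beta(z)=0$ for $|z|\geq1/2$, with linear interpolation in between. This function is $1$-Lipschitz.

\medskip\noindent(a) \textbf{Step 1: regrouping the digits.} Write $m=2^r$. Divide the $r(d-k)$ binary digits of $c_{k+1},\dots,c_d$ into $k$ groups, each padded with zeros to length $t=\lceil r(d-k)/k\rceil$. Put $K=2^t$, so that $K\leq2m^{d/k-1}$. Let $\xi\in\F_2^{2t}$ consist of the first two groups. For $3\leq l\leq k$, let $\xi_l\in[K]$ be the integer whose digits form group $l$, and put $A_l=Kc_l+\xi_l\in[Km]$. Put also $A_2=c_2$. The tuple $(c_1,c_2,\xi,A_3,\dots,A_k)$ determines $\mathbf c$.

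Each $A_l$ is a sum of functions of single coordinates $c_j$. Extend these functions to $\R$ so that they are constant on each $[a-1/4,a+1/4]$, linear in the gaps, and constant beyond the two ends. Then $A_2$ is a $2$-Lipschitz function of $x_2$. For $l\geq3$, each summand changes by at most $K$ between consecutive integers, so $N_1(A_l)\leq2K$.

\medskip\noindent\textbf{Step 2: the first two layers.} Let $h$ be a uniformly random sign function on $[m]^2\times\F_2^{2t}$. We show that
\begin{align}\label{eq-base}
N_2\big(\theta\,h(c_1,c_2,\xi)\big)\leq3K\sqrt{2\log(2m)}.
\end{align}
Expand $h(a,u,\xi)=\sum_\alpha\widehat h(a,u,\alpha)\chi_\alpha(\xi)$ in the $K^2$ characters of $\F_2^{2t}$. Each digit of $\xi$ depends on at most one $c_j$, with $j\geq3$. Hence $\chi_\alpha(\xi)=\prod_{j\geq3}\chi_{\alpha,j}(c_j)$ for some sign functions $\chi_{\alpha,j}$.

Draw $\alpha\in\F_2^{2t}$ and $\sigma\in\{\pm1\}^d$ uniformly, independently of each other and of $h$. For $u\in[m]$, put $M_u=\max_a|\widehat h(a,u,\alpha)|$ and
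\begin{align*}
g_{u,1}=\widehat h(\cdot,u,\alpha)/M_u,\qquad g_{u,2}=1,\qquad g_{u,j}=\chi_{\alpha,j}\quad(j\geq3),
\end{align*}
with $g_{u,1}=0$ if $M_u=0$. Define
\begin{align*}
W_u=\sigma_1\cdots\sigma_dM_u,\qquad Z_u=A_2+\sum_{j=1}^d\sigma_j\,\widetilde g_{u,j}(x_j).
\end{align*}
The pairs $(W_u,Z_u)$ all have the same law. Given $\alpha$, each $\widehat h(a,u,\alpha)$ is an average of $K^2$ independent signs. The sub-Gaussian maximal inequality and Proposition \ref{prop-couple}(b) give
\begin{align*}
N_1(W_uZ_u)\leq3\,\E[M_u]\leq3\sqrt{2\log(2m)}/K.
\end{align*}

We now average $W_u\beta(Z_u-u)$ over $\sigma$. Outside the cells, some $\widetilde g_{u,j}(x_j)$ is zero. Then $Z_u$ does not depend on $\sigma_j$, and the average vanishes. In a cell, $|Z_u-c_2|\leq1/4$, so the term vanishes unless $u=c_2$. For $u=c_2$, we use the identity
\begin{align*}
\E_\sigma\Big[\sigma_1\cdots\sigma_d\Big(\sum_j\sigma_js_j\Big)^d\Big]=d!\,s_1\cdots s_d.
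\end{align*}
It shows that the average is $d!\,\theta\,\widehat h(c_1,c_2,\alpha)\chi_\alpha(\xi)$. Averaging over $\alpha$ as well,
\begin{align*}
\E\Big[\sum_uW_u\,\beta(Z_u-u)\,\Big|\,h\Big]=\frac{d!}{K^2}\,\theta\,h(c_1,c_2,\xi).
\end{align*}
Since $\sum_u|\beta'(\cdot-u)|\leq1$ almost everywhere, parts (a) and (c) of Proposition \ref{prop-couple} give (\ref{eq-base}).

\medskip\noindent\textbf{Step 3: the remaining layers.} Apply Proposition \ref{prop-lookup} with $l=2$, $v=(c_1,c_2,\xi)$, and the $k-2$ indices $A_3,\dots,A_k\in[Km]$. It gives
\begin{align*}
N_{k+1}(F_b)\leq6K\sqrt{2\log(2m)}+4(k-2)K,
\end{align*}
which proves (a).

\medskip\noindent(b) Every $b$ is a difference of two convex combinations of $\{0,1\}$-valued arrays. By Lemma \ref{lem-sum}, we may assume that $b$ is $\{0,1\}$-valued.

Let $q$ be the least even integer with $q\geq\max\{p,p'\}$. Let $\omega_{j,a}$, for $1\leq j\leq d$ and $a\in[m]$, be $qd$-wise independent uniform signs. They can be defined on a uniform probability space $\Omega$ with $|\Omega|\leq(2md)^{qd}$. To do so, evaluate a random polynomial of degree less than $qd$ at $md$ points of the field of size $2^{\lceil\log_2(md)\rceil}$, and keep one bit of each value.

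The products $\chi_{\mathbf c}=\prod_j\omega_{j,c_j}$ are orthonormal. Let $\Pi$ be the orthogonal projection of $L_2(\Omega)$ onto the span of those with $b(\mathbf c)=1$. The second and $q$th moments of a function in this span are the same as for fully independent signs. By Lemma \ref{lem-bonami} and duality, $\Pi$ has norm at most $q^{d/2}$ from $L_2$ to $L_q$ and from $L_{q'}$ to $L_2$. Since $q'\leq p\leq q$, it has norm at most $q^{d/2}$ on $L_p$.

Consider the three KAN layers
\begin{align*}
\x\mapsto z=\sum_{j,a}\omega_{j,a}\tau(x_j-a)\in L_p(\Omega),\qquad z\mapsto y=\Pi\beta(z)\in L_p(\Omega),\qquad y\mapsto\E|y|.
\end{align*}
Their Lipschitz constants are at most $d$, $q^{d/2}$ and $1$. Multiplying the hidden nodes by $|\Omega|^{-1/p}$ turns the $L_p$ norms into $\ell_p$ norms. We have $|z|\leq1/4$, so $\beta(z)=z^d$. For every $\mathbf c\in[m]^d$,
\begin{align*}
\E[z^d\chi_{\mathbf c}]=d!\prod_j\tau(x_j-c_j).
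\end{align*}
At most one of these numbers is nonzero, and $|\chi_{\mathbf c}|=1$. The output is therefore $d!\,F_b(\x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-all}]
Take $\rho=1$, and assume that every layer is $1$-Lipschitz.

\medskip\noindent\textbf{Lower bounds.} The functions $\pm x_1$, with all sample points equal to $(1,\dots,1)$, give $cn^{-1/2}$. Theorem \ref{thm-lower}(a) covers $p=1$. For $1<p<\infty$, $L\geq3$ and $d\geq2$, choose $\tau$ with $\tau(0)=1/(4d)$, and let $m$ be the least power of two with $m^d>n$. By Proposition \ref{prop-bump}(b), the functions $F_b(m\x)/(C_{d,p}m)$ with $b(\mathbf 0)=0$ belong to $\M_{L,p}(1)$. They shatter the nonzero points of $[m]^d/m$ at height $c_{d,p}/m$.

\medskip\noindent\textbf{Upper bounds.} Every member of the class is $1$-Lipschitz for the $\ell_1$ norm and vanishes at the origin. Such functions have uniform metric entropy at most $C_d\epsilon^{-d}$ \citep{kolmogorov1959}. The entropy integral \citep[Lemma A.5]{bartlett2017} gives $\Rad_n\leq C_dn^{-1/\max\{d,2\}}\log n$. Together with (\ref{eq-up1}), this covers $L\geq3$ and $p<\infty$.

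Let $L=2$, which includes $L=1$. As in Lemma \ref{lem-mass}, write $z_{1,i}=\zeta_i+w_iu_i$ with $w_i=\sum_j\int_0^1|\psi_{1,i,j}'|$. Minkowski's inequality gives $\|w\|_p\leq d$. Each $u_i$ lies in the convex hull $T$ of the vectors $\pm\mathbf 1\{x_j>t\}$. Doob's maximal inequality, applied to each coordinate, gives $\Gau(T)\leq2d$. The Lipschitz constants $\lambda_i$ of the activation functions in the second layer satisfy $\|\lambda\|_{p'}\leq1$, so $\sum_i\lambda_iw_i\leq d$. Hence $f$ is a constant of absolute value at most $d$ plus an element of $d\conv(\Phi\circ T)$. Lemma \ref{lem-contract} gives $\Rad_n\leq Cd/\sqrt n$.

Finally, let $p=\infty$. Let $T_l\subset[-1,1]^n$ be the set of all centered nodes $z_{l,j}-z_{l,j}(\mathbf 0)$, over all networks under consideration. By (\ref{eq-lip}), $T_{l+1}\subset\conv(\Phi\circ T_l)$. Since $\Gau(T_0)\leq d$, Lemma \ref{lem-contract} gives $\Gau(T_L)\leq C_Ld$.
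\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-approx}]
Constants in this proof may depend on $d,L,p,s$.

\medskip\noindent\textbf{Upper bounds.} Let $f\in\mathcal H^s$. By Lemma \ref{lem-spline}, there are $f_r\in\Sigma_r$ with $\|f-f_r\|_\infty\leq C2^{-rs}$. Put $D_0=f_0$ and $D_r=f_r-f_{r-1}$. Then $D_r\in\Sigma_r$, and its coefficients are bounded by $C2^{-rs}$.

Write each index as $\mathbf a=\mathbf a^0+2\nu\mathbf c$, with $\mathbf a^0\in\{-2\nu,\dots,-1\}^d$ and $\mathbf c\in[m]^d$, where $m=2^{r+1}$. The function
\begin{align*}
\tau(z)=\frac{\mathsf B(2\nu z+\nu/2)}{4d\nu}
\end{align*}
satisfies the conditions of Proposition \ref{prop-bump}. With $y_j=(2^rx_j-a_j^0-\nu/2)/(2\nu)$, we have $\mathsf B(2^rx_j-a_j)=4d\nu\,\tau(y_j-c_j)$. Thus $D_r$ is a sum of $(2\nu)^d$ functions of the form $C2^{-rs}F_b(\mathbf y)$, one for each $\mathbf a^0$.

The change of variables acts coordinatewise with slope at most $2^r$, and can be absorbed into the first layer. Apply Proposition \ref{prop-bump}(a) with $k=\kappa$ if $p=1$, and Proposition \ref{prop-bump}(b) otherwise. By Lemma \ref{lem-sum}, a KAN of depth $L$ computes $f_J=\sum_{r\leq J}D_r$ with $\ell_p$ product at most
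\begin{align*}
C\sum_{r=0}^J2^{r(d/\kappa-s)}\sqrt{r+1}.
\end{align*}
Choosing the least $J$ with $C2^{-Js}\leq\epsilon$ gives the three upper bounds.

\medskip\noindent\textbf{Lower bound.} Here $L$ and $p$ are arbitrary. Sums of disjoint smooth bumps show that $\mathcal H^s$ shatters the grid $[m]^d/m$ at height $\gamma=c_0m^{-s}$, for a constant $c_0>0$. Let $m$ be the largest integer with $\gamma\geq8\epsilon$, and use only the patterns that vanish at the origin.

If a network $g$ is within $\epsilon$ of such a function, then $g-g(\mathbf 0)$ is within $2\epsilon$ of it. Take the $n=m^d-1$ nonzero grid points as the sample. For every $\rho>\rho^*(\epsilon)$, Theorem \ref{thm-all} gives
\begin{align*}
2\epsilon\leq\frac\gamma2-2\epsilon\leq\Rad_n(\M_{L,p}(\rho))\leq C\rho\,n^{-1/\kappa}\log n.
\end{align*}
Since $n$ is of order $\epsilon^{-d/s}$, the bound follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-depth}]
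(a) If $L\geq\lceil d/s\rceil+1$, then $L-1>d/s$. Also $d>d/s$, so $\kappa>d/s$ and Theorem \ref{thm-approx}(a) applies. Otherwise, $\kappa\leq\max\{2,L-1\}<d/s$, and the lower bound in Theorem \ref{thm-approx}(c) tends to infinity.

(b) Suppose that every member of $\M_{L+1,1}(1)$ is within $\epsilon$ of a KAN of depth $L$ with $\ell_1$ product at most $\rho$. Centering these networks at the origin and applying Theorem \ref{thm-all} at both depths, we obtain
\begin{align*}
c_d\,n^{-1/L}\leq2\epsilon+C_d\,\rho\,n^{-1/(L-1)}\log n.
\end{align*}
Take the largest $n$ for which the left side is at least $4\epsilon$. Then $n$ is of order $\epsilon^{-L}$, and so $\rho\geq c_d\,\epsilon^{-1/(L-1)}/\log(1/\epsilon)$.
\end{proof}

\end{document}
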